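# How Benign Can Overfitting Be in Bias-less ReLU Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks that interpolate noisy constant labels on a high-dimensional sphere are known to overfit benignly near the max-margin solution, and the proof rests on their bias terms. Whether this is possible at all without biases was left open, along with an error lower bound of $2^{-n}$ at width $n$. We determine the best achievable rate. With $m$ samples, noise level $p$ and any dimension $d\ge m^8$, the smallest clean test error among KKT points of the max-margin problem is
$$\max\{p,1/n\}^{\Theta(\min\{\sqrt n,\;m^{1/3}\})}.$$
The lower bound applies to every KKT point, and we construct local minima that attain it. Thus width can replace biases, but only at a stretched-exponential rate, which saturates at $n\asymp m^{2/3}$. It can do so only by giving up margin: the max-margin network overfits catastrophically, and error $\epsilon$ requires a margin that is suboptimal by a factor of $\Omega(\sqrt{\log_p\epsilon})$. We also show that the worst margin of a KKT point is suboptimal by a factor of $\Theta(\min\{n^{1/4},m^{1/6}\})$. Both laws fail for exactly orthogonal inputs, a common proxy for high-dimensional data.

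## 1 Introduction

A predictor that fits noisy labels perfectly may still be nearly optimal on new data. This is known as benign overfitting (Bartlett et al., 2020). Mallinar et al. (2022) distinguish it from tempered overfitting, where the noise causes limited damage, and from catastrophic overfitting, where the predictor is no better than guessing.

Kornowski, Yehudai and Shamir (2023), henceforth KYS, studied these regimes for two-layer ReLU networks in a minimal model. The inputs are uniform on the sphere, the target is the constant $+1$, and each label is flipped with probability $p$. Gradient flow leads to KKT points of a max-margin problem, so the question is how such points generalize. For small $p$ and dimension polynomially larger than the sample size, KYS proved that KKT points of near-optimal margin are benign. The reason is that a test point is almost orthogonal to all the weights, so the bias terms decide its label.

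KYS then asked what remains when the biases are removed. They showed that width two is catastrophic, stated a lower bound of $2^{-n}$ at width $n$, and exhibited a bad KKT point on orthogonal inputs (their Propositions 4.4–4.6). This leaves open whether any KKT point of a wide bias-less network is benign, and how far the bound $2^{-n}$ is from the truth.

**Our contributions:** We answer both questions, with bounds that match up to an absolute constant in the exponent. Write $k=\min\{n,m^{2/3}\}$ and $\rho=\max\{p,1/n\}$.

- **A lower bound for all KKT points (Theorems 3.1 and 3.2).** Every KKT point has margin within a factor $O(k^{1/4})$ of the optimum, and clean test error at least $\rho^{O(\sqrt k)}$. For fixed $p$, this improves the exponent from $n$ to $\sqrt n$. It also gives an error floor that no width or dimension removes.

- **Benign overfitting without biases (Theorem 4.1 and Corollary 4.2).** We construct local minima that match both bounds. In particular, benign KKT points exist if and only if the width diverges. Below the saturation width, gradient flow converges to our local minima from an open set of initializations.

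- **The role of margin, stationarity and orthogonality (Section 5).** The max-margin network has error $\frac12+\frac{1}{2\pi}\arcsin\sqrt p+o(1)$ at every width. This confirms the hypothesis of KYS that bad KKT points exist for spherical inputs. We also show that our lower bound fails for arbitrary interpolating networks, as does the bound $2^{-n}$, and that it fails for exactly orthogonal inputs.

### 1.1 Related work

The closest work is KYS, whose model we use. Frei et al. (2023b) derived benign overfitting from the KKT conditions for leaky ReLU networks. Karhadkar et al. (2024) gave upper and lower bounds on the error of leaky ReLU networks trained with the hinge loss, both exponentially small in the dimension. These two works concern data with a linear signal. In our setting the constant target must be assembled from many neurons, and the rate is governed by the width. We are not aware of an earlier benign overfitting result for KKT points in this bias-less model.

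The link between gradient flow and KKT points is due to Lyu and Li (2020) and Ji and Telgarsky (2020). Vardi et al. (2022) showed that such points can be arbitrarily suboptimal on worst-case data, and Drabik et al. (2026) studied their optimality in one dimension. For leaky ReLU networks with fixed output weights on nearly orthogonal data, they are globally optimal (Frei et al., 2023a). For ReLU regression on orthonormal inputs, gradient flow from small random initialization reaches the minimal norm at very large width (Boursier et al., 2022), and comes within a constant factor of it at moderate width (Town et al., 2026). Our results give the tight worst-case factor over all KKT points on random inputs.

Our lower bound adapts a symmetrization and contraction argument for $\ell_1$ norms of Gaussian images, as in Plan and Vershynin (2014), with an offset term in the spirit of Liang et al. (2015). The sign constraints that we analyze resemble those defining metastable states of a spin glass (Bray and Moore, 1980), though we use no results from that literature.

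## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1_S$ for the indicator vector of $S$, and $\bar\Phi$ for the standard Gaussian tail. Sets in subscripts denote restrictions of vectors and matrices. The letters $c,C$ denote positive absolute constants that may change between lines.

**Setting.** The inputs $x_1,\dots,x_m$ are i.i.d. uniform on $\mathbb S^{d-1}$. Independently, each label $y_i$ is $-1$ with probability $p$ and $+1$ otherwise. Let $I_\pm=\{i:y_i=\pm1\}$ and $m_\pm=|I_\pm|$. With $\sigma(z)=\max\{z,0\}$, the network and its clean test error are
$$N_\theta(x)=\sum_{j=1}^n v_j\sigma(w_j\cdot x),\qquad L_{\rm cl}(N_\theta)=\Pr_{x\sim{\rm Unif}(\mathbb S^{d-1})}[N_\theta(x)\le0].$$
Both layers are trained. As in KYS, a zero output counts as an error.

Throughout, $p\in(0,\frac12)$ is fixed, $m\to\infty$ and $d\ge m^8$. The width $n\ge2$ may depend arbitrarily on $m$, and
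$$k:=\min\{n,m^{2/3}\},\qquad \rho:=\max\{p,1/n\}.$$
Terms $o(1)$ may depend on $p$, but are uniform in $n$, $d$ and the network. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Implicit bias.** The max-margin problem is
$$\min\|\theta\|^2\quad\text{s.t.}\quad y_iN_\theta(x_i)\ge1\ \ \forall i\in[m].\tag{1}$$
A feasible $\theta$ is a KKT point if there are $\lambda_i\ge0$, vanishing on slack constraints, and subgradients $\sigma'_{ij}\in\partial\sigma(w_j\cdot x_i)$ such that
$$w_j=v_j\sum_i\lambda_iy_i\sigma'_{ij}x_i,\qquad v_j=\sum_i\lambda_iy_i\sigma(w_j\cdot x_i).\tag{2}$$
Every local minimum is a KKT point. For a global minimum $\theta^*$ of the same width, let
$$A(\theta):=\|\theta\|^2/\|\theta^*\|^2 .$$
At a KKT point, this is the factor by which the normalized margin $\min_iy_iN_\theta(x_i)/\|\theta\|^2$ falls short of the optimum.

**Theorem 2.1** (Lyu and Li, 2020). *Let $\theta(t)$ follow gradient flow on $\hat{\mathcal L}(\theta)=\sum_ie^{-y_iN_\theta(x_i)}$, and suppose $\hat{\mathcal L}(\theta(t_0))<1$. Then $\log(1/\hat{\mathcal L}(\theta(t)))/\|\theta(t)\|^2$ is nondecreasing for $t\ge t_0$, and every limit point of $\theta(t)/\|\theta(t)\|$ is the direction of a KKT point of Problem (1).*

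## 3 A lower bound for all KKT points

We first bound how far a KKT point can be from maximizing the margin.

**Theorem 3.1.** *W.h.p., for every width $n$, every KKT point of Problem (1) satisfies $A(\theta)\le Ck^{1/4}$.*

Our second result shows that a good margin forces a large error.

**Theorem 3.2.** *W.h.p., for every width $n$, every KKT point of Problem (1) satisfies*
$$L_{\rm cl}(N_\theta)\ \ge\ \rho^{\,CA(\theta)^2}\ \ge\ \rho^{\,C'\sqrt k}.$$

These bounds apply to every limit direction in Theorem 2.1, whatever the initialization. In particular, the error is never below $p^{Cm^{1/3}}$. With biases, in contrast, the error bound of KYS tends to zero as $d\to\infty$ with $m$ fixed.

The proofs are in Appendix B, and the idea is as follows. A neuron with $v_j>0$ is essentially a nonnegative combination of the positive samples on which it is active. To be benign, the network needs many such neurons pointing in very different directions, so that their sum concentrates. Hence many samples must activate only a few neurons each.

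Whether a neuron can be inactive on a sample depends on the *sign* of a sum of inner products between samples. These inner products vanish as $d\to\infty$, but their signs remain random. We show that if the positive neurons have total weight $B$, then only $O(m^2/B^2)$ samples can have the required sign for most neurons. When $B\gg\sqrt m$, these few samples must account for most of the weight. This is possible only if $B^2\lesssim m\sqrt n$ and $B^3\lesssim m^2$.

For Theorem 3.2, we use a Gaussian test point. Shifting it a distance $O(B\sqrt{\log(1/\rho)/m})$ away from the positive samples and towards the negative ones makes an error likely. The bound is the Gaussian cost of this shift.

## 4 Benign overfitting without biases

Both bounds of the previous section are attained, even by local minima.

**Theorem 4.1.** *For every $n\ge2$, with probability at least $1-k^{-10}-o(1)$, Problem (1) has a local minimum $\theta$ with*
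$$A(\theta)\ge ck^{1/4}\qquad\text{and}\qquad L_{\rm cl}(N_\theta)\le\rho^{\,c\sqrt k}.$$

Together with Theorem 3.2, this gives
$$\inf_{\theta\text{ KKT}}L_{\rm cl}(N_\theta)=\max\{p,1/n\}^{\Theta(\min\{\sqrt n,\;m^{1/3}\})}.$$
It also shows that the dependence on $A(\theta)^2$ in Theorem 3.2 is tight over the whole range of possible margins. Moreover, the solutions that we construct can be reached by training.

**Corollary 4.2.** *If $C\le n\le cm^{2/3}$, the local minimum in Theorem 4.1 can be taken to be strict. Gradient flow on the exponential loss then converges to it in direction from a nonempty open set of initializations.*

The proofs are in Appendix C. We give each of $r\asymp k$ positive neurons a private *core* of $s\asymp m/r^{3/2}$ samples. The cores make these neurons nearly independent at a test point, which yields the error bound.

The difficulty is to keep each neuron inactive on all the other cores. Its own core has a positive inner product with about half of those samples. We cancel these inner products using a set of $\Theta(m)$ *tuning* samples. Each tuning sample switches off a few neurons, according to a random rule whose mean has exactly the required effect. The vector to be cancelled has norm of order $r^{3/2}s$, while the tuning samples can produce vectors of norm of order $m$. This explains the choice of $s$. A repair procedure then removes the few remaining violations, and a convex program turns the activation pattern into an exact local minimum.

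## 5 The role of margin, stationarity and orthogonality

The proofs for this section are in Appendix D. Theorem 3.2 rules out benign overfitting at KKT points within a constant factor of the maximum margin. At the maximum itself, we can compute the error.

**Proposition 5.1** (Maximum margin is catastrophic). *W.h.p., for every $n\ge2$, every global minimum of Problem (1) satisfies*
$$L_{\rm cl}(N_{\theta^*})=\tfrac12+\tfrac1{2\pi}\arcsin\sqrt p+o(1).$$

Next, no positive lower bound holds for arbitrary interpolating networks.

**Proposition 5.2** (Interpolation alone gives no lower bound). *If the inputs are linearly independent and both labels occur, there are interpolating bias-less networks of width three with arbitrarily small clean test error.*

Proposition 4.5 of KYS states the bound $2^{-n}$ for all bias-less networks, so it needs an additional hypothesis. Its proof uses that $n$ halfspaces through the origin intersect in measure at least $2^{-n}$, which can fail when their normals are negatively correlated. Our proofs do not rely on that proposition.

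Finally, although Theorems 3.1 and 3.2 hold however large $d$ is, they fail when the Gram matrix equals its limit as $d\to\infty$.

**Proposition 5.3** (Orthogonal inputs give different rates). *Suppose that the inputs are orthonormal, $m_+\ge m/2$ and $m_-\ge1$. Let $r=\min\{n-1,m_+\}$. Then some KKT point satisfies $A(\theta)\ge c\sqrt r$ and $L_{\rm cl}(N_\theta)\le2e^{-cr}$.*

## 6 Discussion

We determined how benign the KKT points of a bias-less ReLU network can be in the high-dimensional model of KYS. Removing the biases reverses the role of the margin. With biases, a near-optimal margin guarantees benign overfitting at small noise levels, while without them it precludes benign overfitting.

Several questions remain. We did not optimize the constants or the requirement $d\ge m^8$, and we do not know the smallest dimension at which these rates hold. We also do not claim that standard random initializations find the benign local minima. Proposition 5.3 suggests that settling this may require keeping the small inner products between samples in the analysis.

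## A The structure of KKT points

Let $X$ have rows $x_i$, and put $G=XX^\top$ and $J=\sqrt d\,(G-I)$. Let $W$ be a symmetric matrix with zero diagonal and i.i.d. standard Gaussian entries above it, independent of the labels. By Lemma E.1, we can couple $W$ with the data so that w.h.p.
$$\|J-W\|\le m^{-3},\qquad\|W\|\le3\sqrt m,\qquad\|G-I\|=O(m^{-7/2}).\tag{3}$$
We condition on labels with $m_+\ge m/2$ and $m_-=(1+o(1))pm$. All deterministic arguments take place on the event of Lemma E.1.

The network $\sigma(u_+\cdot x)-\sigma(u_-\cdot x)$ with $u_\pm=X^\top G^{-1}\mathbf 1_{I_\pm}$ is feasible. Balancing its two layers gives
$$\tfrac12\|\theta^*\|^2\le\sqrt{m_+}+\sqrt{m_-}+O(m^{-3}).\tag{4}$$

The next definition covers both KKT points and the convex program of Appendix C. A *stationary system* consists of finitely many nonzero $u_j\in\mathbb R^d$, signs $\epsilon_j$, and numbers $\lambda_i\ge0$ and $\sigma'_{ij}\in[0,1]$. With $S_j:=\{i:y_i=\epsilon_j,\ \sigma'_{ij}=1\}$, we require:

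- **(a)** $u_j=\epsilon_j\|u_j\|\sum_i\lambda_iy_i\sigma'_{ij}x_i$.
- **(b)** $y_i\sum_j\epsilon_j\sigma'_{ij}\,u_j\cdot x_i\ge1$, with equality if $\lambda_i>0$.
- **(c)** If $i\notin S_j$ and $\sigma'_{ij}>0$, then $\epsilon_jy_i\,u_j\cdot x_i\le0$.

At a KKT point, (2) gives $\|w_j\|^2=v_j^2$. After discarding zero neurons, $u_j=|v_j|w_j$ and $\epsilon_j={\rm sign}(v_j)$ therefore form a stationary system, with $\|\theta\|^2=2\sum_j\|u_j\|$.

Fix a sign, let $I$ be the set of samples with that label, and let $j$ range over the neurons with that sign. Define
$$B=\sum_j\|u_j\|,\qquad\pi_j=\frac{\|u_j\|}B,\qquad\mu_i=\Big(\sum_{j:\,i\in S_j}\pi_j\Big)^{-1}\ \ (i\in I),\qquad\alpha_j=\sum_{i\in S_j}\mu_i\mathbf 1_{\{i\}}.\tag{5}$$
Define $a_j\in\mathbb R^m$ by $u_j=\pi_jX^\top a_j$.

**Lemma A.1.** *In every stationary system, all $\lambda_i$ are positive. For either sign, $B\le3m$, $1\le\mu_i<\infty$, $\sum_j\pi_j\alpha_j=\mathbf 1_I$, and*
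$$\|a_j-\alpha_j\|=O(m^{-3/2}),\qquad\|Ja_j-W\alpha_j\|=o(1),$$
$$\|\alpha_j\|^2=B^2+o(1),\qquad\sum_{i\in I}\mu_i=B^2+o(1).$$

*Proof.* At first let $j$ range over neurons of both signs, and put $\Sigma=\sum_j\|u_j\|$. Let $c_{ji}=\epsilon_j\|u_j\|\lambda_iy_i\sigma'_{ij}$ and $e_j=(G-I)c_j$. Then $u_j\cdot x_i=c_{ji}+e_{ji}$ and $\|e_j\|=O(m^{-7/2})\|u_j\|$.

If $i\notin S_j$ and $\sigma'_{ij}>0$, then $c_{ji}\,(u_j\cdot x_i)\le0$ by (c). Hence
$$|c_{ji}|\le|e_{ji}|\quad\text{and}\quad|\sigma'_{ij}\,u_j\cdot x_i|\le|e_{ji}|\qquad\text{for all }i\notin S_j.\tag{6}$$
Consequently, both $\sum_j|c_{ji}|$ and the left side of (b) equal
$$\lambda_i\sum_{j:\,i\in S_j}\|u_j\|+O(m^{-7/2}\Sigma).$$
Whether or not $\lambda_i=0$, it follows that $\sum_j|c_{ji}|\le1+O(m^{-7/2}\Sigma)$. Thus $\Sigma\le2\sum_j\|c_j\|_1\le2m+o(\Sigma)$, so $\Sigma\le3m$. Now (b) forces $\lambda_i>0$ and
$$\lambda_i\sum_{j:\,i\in S_j}\|u_j\|=1+O(m^{-5/2}).$$

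Fix a sign. On $S_j$ we have $a_{ji}=B\lambda_i=(1+O(m^{-5/2}))\mu_i$. By (6), the remaining coordinates of $a_j$ have norm $O(m^{-7/2}B)$. Since $\|a_j\|=(1+O(m^{-7/2}))B$, we obtain $\|a_j-\alpha_j\|=O(m^{-5/2}B)$. Together with (3) and $B\le3m$, this gives the first three estimates. Finally, (5) gives $\sum_j\pi_j\alpha_j=\mathbf 1_I$ and $\sum_j\pi_j\|\alpha_j\|^2=\sum_{i\in I}\mu_i$. ∎

At a KKT point, $i\in I\setminus S_j$ implies $u_j\cdot x_i\le0$ and $a_{ji}\ge0$. Since $u_j\cdot x_i=\pi_j(a_{ji}+(Ja_j)_i/\sqrt d)$, we obtain the sign constraints
$$(Ja_j)_i\le0\qquad\text{for all }i\in I\setminus S_j.\tag{7}$$

**Lemma A.2.** *Let $N_\pm(\xi)=\sum_{j:\epsilon_j=\pm1}\pi_j\sigma(a_j\cdot\xi)$. The network $\sum_j\epsilon_j\sigma(u_j\cdot x)$ has clean test error*
$$(1+o(1))\Pr_{\xi\sim\mathcal N(0,I_m)}[N_+(\xi)\le N_-(\xi)].$$

*Proof.* By homogeneity, we may take the test point $x$ to be standard Gaussian. The output is $N_+(Xx)-N_-(Xx)$, and its sign depends only on the direction $\omega$ of $Xx\sim\mathcal N(0,G)$. The density of $\omega$ relative to the uniform measure is $\det(G)^{-1/2}(\omega^\top G^{-1}\omega)^{-m/2}$. By (3), this is uniformly $1+o(1)$. ∎

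## B Proofs of the lower bound

### B.1 Proof of Theorem 3.1

The main step is an anti-concentration bound that is uniform over families of neurons of any size. For a vector $\ell$ of $m$ positive integers, call a finite family $(\pi_j,\alpha_j)$ *$\ell$-admissible* if $\pi$ is a probability vector and, for all $i,j$,
$$0\le\alpha_{ji}\le2^{\ell_i},\qquad\sum_j\pi_j\alpha_{ji}\le1.$$

**Lemma B.1.** *W.h.p., for all $\ell$, all $\ell$-admissible families and all $R\subseteq[m]$,*
$$\sum_{i\in R}\sum_j\pi_j|(W\alpha_j)_i|\ \ge\ \sqrt{2/\pi}\,|R|\sum_j\pi_j\|(\alpha_j)_{R^c}\|-10\sqrt{|R|}\,\|\ell\|_1.$$

*Proof.* Fix $\ell$ and a nonempty $R$, and let $M=\|\ell\|_1\ge m$. Define
$$\Gamma(\alpha)=\sqrt{2/\pi}\,|R|\,\|\alpha_{R^c}\|-\sum_{i\in R}|(W\alpha)_i|,\qquad\psi(\alpha)=2\sqrt{|R|}\;\ell\cdot\alpha.$$
Let $Z$ be the supremum of $\sum_j\pi_j\Gamma(\alpha_j)$ over admissible families. Admissibility gives $\sum_j\pi_j\psi(\alpha_j)\le2\sqrt{|R|}M$. Hence
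$$Z\le4\sqrt{|R|}M+\sup_\alpha\,[\Gamma(\alpha)-2\psi(\alpha)],$$
where $\alpha$ ranges over the box $\prod_i[0,2^{\ell_i}]$.

Given $W_{RR}$, the rows indexed by $R$ are independent. For $i\in R$, the variable $(W\alpha)_i$ is conditionally Gaussian with variance $\|\alpha_{R^c}\|^2$, so its expected absolute value is at least $\sqrt{2/\pi}\|\alpha_{R^c}\|$. Conditional symmetrization with independent uniform signs $\varsigma_i$ gives
$$\mathbb E\sup_\alpha[\Gamma-2\psi]\le2\,\mathbb E\sup_\alpha\Big[\sum_{i\in R}\varsigma_i|(W\alpha)_i|-\psi(\alpha)\Big]\le2\,\mathbb E\sup_\alpha\Big[\sum_{i\in R}\varsigma_i(W\alpha)_i-\psi(\alpha)\Big].$$
The second step is the contraction principle (Meir and Zhang, 2003, Lemma 5). It states that $\mathbb E\sup_t[t_0+\sum_i\varsigma_i\phi(t_i)]\le\mathbb E\sup_t[t_0+\sum_i\varsigma_it_i]$ for any $1$-Lipschitz $\phi$ and any bounded set of vectors $t$.

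Each $g_l=\sum_{i\in R}\varsigma_iW_{il}$ is a centered Gaussian of variance at most $|R|$. The last expression therefore equals
$$2\sum_{l=1}^m2^{\ell_l}\,\mathbb E\,\sigma\big(g_l-2\sqrt{|R|}\,\ell_l\big)\le2\sqrt{|R|}\sum_l2^{\ell_l}e^{-2\ell_l^2}\le2\sqrt{|R|}\,m.$$
Thus $\mathbb EZ\le6\sqrt{|R|}M$.

By admissibility, adding a matrix $\Delta$ to $W$ changes $Z$ by at most $\sum_{i\in R}\sum_l|\Delta_{il}|$. So $Z$ is $\sqrt{2m|R|}$-Lipschitz in the independent entries of $W$, and Gaussian concentration gives
$$\Pr[Z>10\sqrt{|R|}M]\le e^{-4M^2/m}\le e^{-4M}.$$
The sum over all $R$ and $\ell$ is at most $2^m(e^4-1)^{-m}=o(1)$. ∎

*Proof of Theorem 3.1.* Fix a KKT point and a sign. Set $\ell_i=1+\lceil\log_2\mu_i\rceil$ for $i\in I$ and $\ell_i=1$ otherwise, and let $M=\|\ell\|_1$. The family in (5) is $\ell$-admissible. Put
$$h_i=\sum_j\pi_j|(W\alpha_j)_i|,\qquad f_i=\sum_j\pi_j\sigma((Ja_j)_i).$$
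Let $D_0=\{i\in I:h_i\le B/10\}$ and $D=D_0\cup\{i\in I:|(W\mathbf 1_I)_i|\ge B/20\}$.

*The set $D$ is small.* If $|D_0|\ge2$, split $D_0$ into two sets $R,R'$, each of size at least $|D_0|/3$. Apply Lemma B.1 to both, and use $\|\alpha_{R^c}\|+\|\alpha_{R'^c}\|\ge\|\alpha\|$. This gives
$$|D_0|B/10\ge|D_0|B/4-20\sqrt{|D_0|}\,M,$$
so $|D_0|\le CM^2/B^2$. The same bound holds if $|D_0|\le1$, because $B\le3m\le3M$. Since $\|W\mathbf 1_I\|\le3m$, we conclude that
$$|D|\le CM^2/B^2.\tag{8}$$

*The samples outside $D$ contribute little.* By (7), only neurons with $i\in S_j$ contribute to $f_i$. Cauchy–Schwarz then gives $\mu_if_i^2\le\sum_j\pi_j(Ja_j)_i^2$, and so $\sum_{i\in I}\mu_if_i^2\le CmB^2$.

On the other hand, $2\sigma(t)=|t|+t$ and Lemma A.1 give $2f_i=h_i+(W\mathbf 1_I)_i+o(1)$. Thus $f_i\ge B/50$ on $I\setminus D$, and
$$\sum_{i\in I\setminus D}\mu_i\le Cm.\tag{9}$$

*The quantity $M$ is $O(m)$.* For every $\kappa>0$ we have $\ell_i\le\kappa\sqrt{\mu_i}+C_\kappa$ on $I$. Using (9), then (8) and $\sum_i\mu_i\le2B^2$,
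$$M\le(C+C_\kappa)m+\kappa\Big(|D|\sum_{i\in I}\mu_i\Big)^{1/2}\le(C+C_\kappa)m+C\kappa M.$$
A small absolute $\kappa$ gives $M\le Cm$. Hence $|D|\le Cm^2/B^2$.

*Conclusion.* Every $i\in I$ belongs to some $S_j$. Therefore $\mu_i\le2B$ and $\sum_i\mu_i^2\le\sum_j\|\alpha_j\|^2\le2nB^2$. By (9),
$$B^2\le Cm+\sum_{i\in D}\mu_i\le Cm+\min\big\{\sqrt{2n|D|}\,B,\ 2|D|B\big\}\le Cm+C\min\{m\sqrt n,\ m^2/B\}.$$
Thus $B^2\le Cm\sqrt k$ for both signs, and $\|\theta\|^2\le Ck^{1/4}\sqrt m$. Lemma A.1 applied to $\theta^*$ gives $\|\theta^*\|^2\ge2\sqrt{m_+}-o(1)\ge\sqrt m$, which completes the proof. ∎

### B.2 Proof of Theorem 3.2

For a standard Gaussian $\xi$, a vector $z$ and a measurable set $E$, applying Cauchy–Schwarz to the likelihood ratio gives
$$\Pr[\xi\in E]\ge\Pr[\xi+z\in E]^2\,e^{-\|z\|^2}.\tag{10}$$
In particular, $\bar\Phi(t)\ge e^{-t^2}/4$.

Let $B$ refer to the positive neurons. Each of them has $|S_j|>c_0m$, where $c_0$ is the constant of Lemma E.1(iii). Indeed, otherwise that lemma would give $\|\sigma((W\alpha_j)_{I_+\setminus S_j})\|\ge\sqrt m\|\alpha_j\|/10$, whereas this norm is $o(1)$ by (7) and Lemma A.1. Hence $\alpha_j\cdot\mathbf 1_{I_+}\ge c_0m$.

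Set
$$t=\sqrt{2\log(8/\rho)},\qquad z=\frac Bm\Big(\frac{\mathbf 1_{I_-}}{\sqrt p}-\frac{2t}{c_0}\mathbf 1_{I_+}\Big).$$
By (4), $B\le2A(\theta)\sqrt m$, so $\|z\|^2\le CA(\theta)^2\log(1/\rho)$. By Lemma A.1, every positive neuron satisfies $a_j\cdot z\le-t\|a_j\|$. We claim that $E=\{N_+\le N_-\}$ satisfies $\Pr[\xi+z\in E]\ge1/4$.

**Case I: $\rho=1/n$.** Each positive neuron is active at $\xi+z$ with probability at most $e^{-t^2/2}=1/(8n)$. So $N_+(\xi+z)=0$ with probability at least $7/8$.

**Case II: $\rho=p$.** We have $\mathbb EN_+(\xi+z)\le Be^{-t^2/2}=pB/8$. By Markov's inequality, $N_+(\xi+z)<\sqrt pB/2$ with probability at least $3/4$.

Let $\bar a=\sum_{j:\epsilon_j=-1}\pi_ja_j$. This vector is within $O(m^{-3/2})$ of $\mathbf 1_{I_-}$, so $\bar a\cdot z\ge\sqrt pB/2$. Thus $N_-(\xi+z)\ge\bar a\cdot(\xi+z)\ge\sqrt pB/2$ with probability at least $1/2$, and the claim follows.

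Now (10) and Lemma A.2 give $L_{\rm cl}(N_\theta)\ge e^{-\|z\|^2}/17\ge\rho^{CA(\theta)^2}$, using $\rho\le1/2$ and $A(\theta)\ge1$. The second inequality of the theorem follows from Theorem 3.1. ∎

## C Proofs of benign overfitting

### C.1 Proof of Theorem 4.1

We choose a small absolute constant $\delta$, and then a large absolute constant $r_0$. Put
$$c_1=10^{-5}\delta,\qquad r=\min\{n-1,\lfloor(c_1m)^{2/3}\rfloor\},\qquad s=\lfloor c_1m/r^{3/2}\rfloor,\qquad K=r^2s/m.$$
Then $r\asymp k$, $s\ge1$ and $c_1\sqrt r/2\le K\le c_1\sqrt r$.

If $n\le r_0$, take a global minimum. Its error is at most $2/3$ by Proposition 5.1, which suffices for small $c$. From now on assume $r\ge r_0$, so that $K$ exceeds any given absolute constant. We use auxiliary randomness, and intersect with the event of Lemma E.1 only after computing the probabilities in Steps 1 and 2.

**Step 1: The cores.** Partition $I_+$ into $P,T,Q$, independently of $W$, with $|P|=|T|=\lfloor\delta m\rfloor$ and $|Q|\ge m/4$. Let $\tau=\frac14\sqrt{m\log r}$.

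The events $(W\mathbf 1_Q)_i\le-\tau$ for $i\in P$ are independent, and each has probability at least $r^{-1/4}/4$. So w.h.p. at least $rs$ of them occur. Using only $W_{PQ}$, choose a set $H$ of $rs$ such samples and divide it into cores $H_1,\dots,H_r$ of size $s$.

Since $rs\to\infty$, w.h.p. $\|W_{HH}\|\le3\sqrt{rs}$. We stop if either of these two events fails. Otherwise, the vectors $F_j=W_{HH}(r\mathbf 1_{H_j}-\mathbf 1_H)\in\mathbb R^H$ satisfy
$$\sum_jF_j=0,\qquad\|F_j-F_l\|\le3\sqrt2\,r^{3/2}s\le5c_1m.\tag{11}$$

**Step 2: The tuning samples.** We need the following fact.

**Lemma C.1.** *Let $g$ be a standard Gaussian vector, let $\mathcal E$ be an event of probability at least $1/200$, and let $\|f\|\le1/800$. There is a function $\psi(g)\in[-1,1]$ with $\mathbb E[\psi\mid\mathcal E]=0$ and $\mathbb E[\psi g\mid\mathcal E]=f$.*

*Proof.* The vectors $\mathbb E[\psi\cdot(1,g)\mid\mathcal E]$ with $|\psi|\le1$ form a convex set, which is compact by weak-* compactness. Its support function at $(\omega_0,\omega)$ is $\mathbb E[|\omega_0+\omega\cdot g|\mid\mathcal E]$. For $\omega\ne0$ we have $\Pr[|\omega_0+\omega\cdot g|\le\|\omega\|/400]\le1/400$. So the support function is at least $\|\omega\|/800\ge\omega\cdot f$, and the set contains $(0,f)$. ∎

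Let $q=\lfloor r/20\rfloor$ and $\bar\mu=r/(r-q)$. Given $g\in\mathbb R^H$, *select* the $2q$ indices $j$ with the smallest values of $g\cdot\mathbf 1_{H_j}$. For standard Gaussian $g$, the event $\mathcal E_{jl}$ that both $j$ and $l$ are selected has probability $\frac{2q(2q-1)}{r(r-1)}\ge\frac1{200}$. By (11) and Lemma C.1, there are functions $\psi_{jl}=-\psi_{lj}$ with values in $[-1,1]$ such that
$$\mathbb E[\psi_{jl}\mid\mathcal E_{jl}]=0,\qquad\mathbb E[\psi_{jl}\,g\mid\mathcal E_{jl}]=\frac{r-1}{q\bar\mu|T|}(F_j-F_l).$$

Independently for each $i\in T$, apply the following rule to $g=W_{iH}$. Pair the selected indices by a uniformly random perfect matching. In each pair $\{j,l\}$, *switch off* $j$ with probability $(1+\psi_{jl}(g))/2$, and otherwise switch off $l$.

Let $o_j$ indicate that $j$ is switched off. Then
$$\mathbb E[o_j\mid g]=\tfrac12\mathbb 1\{j\text{ selected}\}+\frac1{2(2q-1)}\sum_{l\ne j}\mathbb 1\{\mathcal E_{jl}\}\,\psi_{jl}(g).$$
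Since $\sum_l(F_j-F_l)=rF_j$, it follows that
$$\mathbb Eo_j=\frac qr,\qquad\mathbb E[o_jg]=\tfrac12\mathbb E[\mathbb 1\{j\text{ selected}\}\,g]+\frac{F_j}{\bar\mu|T|}.\tag{12}$$
The first term in $\mathbb E[o_jg]$ is nonnegative on $H\setminus H_j$, because the selection of $j$ is nondecreasing in those coordinates of $g$.

Let $T_j$ be the set of samples in $T$ that do not switch off $j$. Define
$$S_j^0=H_j\cup T_j\cup(P\setminus H)\cup Q,\qquad\alpha_j^0=r\mathbf 1_{H_j}+\bar\mu\mathbf 1_{T_j}+\mathbf 1_{(P\setminus H)\cup Q}.$$
Each sample in $T$ lies in exactly $r-q$ of the sets $T_j$. Thus $\alpha_j^0$ is the vector in (5) for the pattern $(S_j^0)$ with uniform weights. Let
$$U_0=\{i\in I_+:(W\alpha_j^0)_i>-2\sqrt m\text{ for some }j\text{ with }i\notin S_j^0\}.$$

**Lemma C.2.** *With probability at least $1-2r^{-19}-o(1)$, Step 1 succeeds, $|U_0|\le mr^{-20}$, and the numbers $\|\alpha_j^0\|^2$ differ by at most $3\sqrt{m\log r}$.*

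*Proof.* A sample outside $S_j^0$ lies in $H\setminus H_j$ or in $T$. First let $i\in H\setminus H_j$. Then
$$(W\alpha_j^0)_i=(W\mathbf 1_Q)_i+(W\mathbf 1_P)_i+\big[(F_j)_i+\bar\mu(W\mathbf 1_{T_j})_i\big].$$
The first term is at most $-\tau$. Given $W_{PQ}$, the second is a centered Gaussian of variance at most $\delta m$. Given also $W_{PP}$, the bracket has nonpositive mean by (12). Its random part is a sum of $|T|$ independent terms, each bounded in absolute value by twice that of a standard Gaussian. By the sub-Gaussian Hoeffding inequality, the probability that Step 1 succeeds and $(W\alpha_j^0)_i>-2\sqrt m$ is at most $2e^{-c\tau^2/(\delta m)}$. We choose $\delta$ so that this is at most $r^{-40}$.

Next let $i\in T$. Since $\bar\Phi(1)>0.15$, every index $j$ selected by $i$ satisfies $(W\mathbf 1_{H_j})_i\le-\sqrt s$, except with probability $e^{-cr}$. The core then contributes at most $-\sqrt{Km}$ to $(W\alpha_j^0)_i$. The remaining contribution involves only entries $W_{i,I_+\setminus H}$, which were not used to build the pattern. It is therefore conditionally a centered Gaussian of variance at most $2m$. So the probability that $i\notin S_j^0$ and $(W\alpha_j^0)_i>-2\sqrt m$ is at most $e^{-cr}+e^{-cK}\le r^{-40}$.

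Summing over at most $mr$ pairs and applying Markov's inequality bounds $|U_0|$, except with probability $r^{-19}$. Finally, by (12) the sizes $|T_j|$ are binomial with a common mean. By Hoeffding's inequality, all of them are within $\sqrt{m\log r}$ of this mean, except with probability $2r^{1-2/\delta}\le r^{-19}$. ∎

Note that $2r^{-19}\le k^{-10}$. The rest of the proof is deterministic.

**Step 3: A convex program.** Let $V\subseteq I_+$ with $|V|\le s/10$. We make the samples in $V$ active in all positive neurons, by setting $S_j=S_j^0\cup V$ and $\epsilon_j=1$ for $j\in[r]$. Set $S_0=I_-$ and $\epsilon_0=-1$, and consider
$$\min\sum_{j=0}^r\|u_j\|\quad\text{s.t.}\quad\sum_{j:\,i\in S_j}u_j\cdot x_i-\sum_{j:\,\epsilon_j\ne y_i}\sigma(u_j\cdot x_i)\ge1\ \ \forall i.\tag{13}$$
This program is convex and coercive, and $u_j=2X^\top G^{-1}\mathbf 1_{S_j}$ is strictly feasible. Hence it has a minimizer with Lagrange multipliers. No $u_j$ vanishes, since each $S_j$ contains a sample that belongs to no other $S_l$.

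The optimality conditions form a stationary system with these sets $S_j$. Here $\sigma'_{ij}=\mathbb 1\{i\in S_j\}$ if $y_i=\epsilon_j$, and $\sigma'_{ij}\in\partial\sigma(u_j\cdot x_i)$ otherwise. So Lemma A.1 applies.

Any probability vector $\pi$ on $[r]$ with positive entries defines $\mu$ and $\alpha_j$ through (5). Call $(V,\pi)$ *$b$-balanced* if $r\pi_j\in[\frac12,2]$ for all $j$ and the numbers $\|\alpha_j\|^2$ differ by at most $b$. For such a pair put $\beta_j=r\pi_j\alpha_j$. This vector equals $r$ on $H_j\setminus V$, and its other entries lie in $[0,6]$.

**Lemma C.3.** *The weights $\pi$ of any minimizer of (13) make $(V,\pi)$ $1$-balanced.*

*Proof.* By Lemma A.1, only the range of $r\pi_j$ needs checking. Let $\mu'$ correspond to $V$ with uniform weights. Then
$$B^2+o(1)=\frac1r\sum_j\|\alpha_j\|^2=\sum_i\frac{\mu_i^2}{\mu_i'}\ge2\sum_i\mu_i-\sum_i\mu_i'.$$
So $B^2\le\sum_i\mu_i'+o(1)\le(K+2)m$. The core of neuron $j$ gives $0.9s/\pi_j^2\le\|\alpha_j\|^2\le(K+3)m$, whence $r\pi_j\ge0.9$.

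It follows that $\mu_i\le2$ outside $H\setminus V$, and so $\|\alpha_j\|^2\le s/\pi_j^2+4m$. Some $l$ has $\pi_l\le1/r$, and thus $\|\alpha_l\|^2\ge0.9Km$. Comparing the two norms gives $K/(r\pi_j)^2\ge0.9K-5$, so $r\pi_j\le2$. ∎

**Lemma C.4.** *Let $(V,\pi)$ and $(V',\pi')$ be $b$-balanced, with $V\subseteq V'$ and $|V'|\le s/10$. Put $U=V'\setminus V$. Then $\beta_j'-\beta_j=\omega_j+\omega_j'$, where $\omega_j$ is supported on $U$, $\|\omega_j\|_\infty\le r$, and*
$$\|W\omega_j'\|\le C(r^2|U|+b)/K.$$

*Proof.* Let $\Delta=r\max_j|\pi_j'-\pi_j|$. Outside $U\cup(H_j\setminus V')$, the entries of $\alpha_j$ and $\beta_j$ are bounded and change by $O(\Delta)$. Hence
$$\|\alpha_j'\|^2-\|\alpha_j\|^2=|H_j\setminus V'|\,\big((\pi_j')^{-2}-\pi_j^{-2}\big)+O(r^2|U|+m\Delta).$$
Subtract this identity for an index maximizing $\pi_j'-\pi_j$ from the identity for an index minimizing it. The maximum is nonnegative, the minimum is nonpositive, and one of them has absolute value $\Delta/r$. The derivative of $x^{-2}$ is at most $-1/4$ on $[\frac12,2]$, so
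$$0.9Km\Delta/4\le2b+C(r^2|U|+m\Delta).$$
As $K$ is large, $m\Delta\le C(r^2|U|+b)/K$.

Let $\omega_j$ be the restriction of $\beta_j'-\beta_j$ to $U$. The remainder $\omega_j'$ vanishes on $H_j\setminus V'$ and has entries $O(\Delta)$. Thus $\|W\omega_j'\|\le Cm\Delta$. ∎

**Step 4: Repairing the violations.** Start from $V_0=\emptyset$ and uniform weights, so that $\beta_j^0=\alpha_j^0$. This pair is $3\sqrt{m\log r}$-balanced by Lemma C.2. For $t\ge0$ let
$$U_t=\big\{i\in I_+:(W\beta_j^t)_i>-(1+2^{-t})\sqrt m\text{ for some }j\text{ with }i\notin S_j^0\cup V_t\big\}.$$
Put $V_{t+1}=V_t\cup U_t$, and obtain $\beta_j^{t+1}$ from a minimizer of (13) for $V_{t+1}$. Stop at the first $t\ge1$ with $U_t=\emptyset$.

We claim that $\nu_t=|U_t|$ satisfies $\nu_t\le100^{-t}mr^{-20}$. This keeps $|V_t|\le2mr^{-20}\le s/10$, and it shows that the process stops. The claim holds for $t=0$. Suppose that it holds up to $t$.

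Each $i\in U_{t+1}$ lies outside $V_t\cup U_t$. So for some $j$,
$$\big(W(\beta_j^{t+1}-\beta_j^t)\big)_i>2^{-t-1}\sqrt m.\tag{14}$$
Apply Lemma C.4 with $U=U_t$. Its term $Cb/K$ is at most $\sqrt m/4$ for $t=0$, and at most $1$ for $t\ge1$. If $t=0$ and $\nu_0=0$, then (14) is impossible, so $\nu_1=0$.

Otherwise $\nu_t\ge1$. Suppose that $\nu_{t+1}>\nu_t/100$. Then a single $j$ satisfies (14) on a set $U'$ of size $\lceil\nu_t/(100r)\rceil\le\nu_t$. Lemma E.1(ii), applied to $U_t\cup U'$, gives $\|(W\omega_j)_{U'}\|\le C(m\nu_t)^{1/4}\,r\sqrt{\nu_t}$. Adding the bound on $W\omega_j'$,
$$2^{-t-1}\sqrt{m|U'|}\le Cr^2m^{1/4}\nu_t^{3/4}+\mathbb 1\{t=0\}\sqrt m/4.$$
The last term is at most half of the left side. Rearranging gives $\nu_t\ge c\,16^{-t}mr^{-10}$, which contradicts the induction hypothesis for $r\ge r_0$. This proves the claim.

**Step 5: Local minimality.** Let $V$ and $(u_j)$ be the final set and minimizer. For $j\in[r]$ and $i\in I_+\setminus S_j$, we have $a_{ji}=0$ and $(W\alpha_j)_i\le-\sqrt m/2$. Hence $u_j\cdot x_i<0$ by Lemma A.1. For $i\in S_j$ we have $u_j\cdot x_i=\pi_j(\mu_i+o(1))>0$. Also $u_0\cdot x_i\ge1$ on $I_-$.

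Define $\theta$ with $|v_j|=\|w_j\|$ as follows. For $j\le r$, take $v_j>0$ and $v_jw_j=u_j$. For $j>r$, take $v_j<0$ and $|v_j|w_j=u_0/(n-r)$. The strict signs above show that $\theta$ is feasible for (1), and they persist in a neighborhood of $\theta$.

For a feasible $\theta'$ in this neighborhood, put $u_j'=v_j'w_j'$ for $j\le r$ and $u_0'=\sum_{j>r}|v_j'|w_j'$. By the strict signs and the subadditivity of $\sigma$, the vectors $(u_j')$ are feasible for (13). Therefore
$$\|\theta'\|^2\ge2\sum_{j=0}^r\|u_j'\|\ge2\sum_{j=0}^r\|u_j\|=\|\theta\|^2,\tag{15}$$
and $\theta$ is a local minimum. The proof of Lemma C.3 gives $B^2\ge0.9Km-o(1)$. With (4), this yields $A(\theta)\ge c\sqrt K\ge ck^{1/4}$.

**Step 6: The test error.** We use Lemma A.2. Write $r\pi_ja_j=r\mathbf 1_{H_j\setminus V}+\zeta_j$, where $\|\zeta_j\|\le7\sqrt m$. Then
$$N_+(\xi)=\frac1r\sum_{j=1}^r\sigma\Big(r\sqrt{|H_j\setminus V|}\;g_j+\zeta_j\cdot\xi\Big),\qquad N_-(\xi)=\sigma(a_0\cdot\xi),$$
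where the $g_j$ are i.i.d. standard Gaussians. Here $r\sqrt{|H_j\setminus V|}\ge0.9\sqrt{Km}$ and $\|a_0\|\le2\sqrt{\rho m}$.

Let $t=c_2\sqrt{\log(1/\rho)}$ and $\gamma=\bar\Phi(2t+2)$. For a small absolute $c_2$, we have $\gamma\ge e^{-8}\rho^{1/4}/4$ and $t\sqrt\rho\le c_2\rho^{1/4}<\gamma/2$. By Gaussian tail bounds and the Chernoff bound, the following all hold except with probability $(r+1)e^{-t^2K/100}+e^{-r\gamma/8}$:

- $\zeta_j\cdot\xi\ge-t\sqrt{Km}$ for every $j$.
- $a_0\cdot\xi\le t\sqrt{\rho Km}$.
- At least $r\gamma/2$ of the $g_j$ exceed $2t+2$.

In that case $N_+(\xi)\ge\frac\gamma2\sqrt{Km}>N_-(\xi)$.

It remains to bound the failure probability. We have $t^2K\ge c\sqrt r\log(1/\rho)$. For large $m$ we also have $\rho\ge1/(r+1)$, so $r\gamma\ge cr^{3/4}\ge c\sqrt r\log(1/\rho)$. Hence $L_{\rm cl}(N_\theta)\le\rho^{c\sqrt k}$ for $r\ge r_0$. ∎

### C.2 Proof of Corollary 4.2

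In this range $n=r+1$. We first show that the minimizer $u$ of (13) is unique. Let $(\lambda,\sigma')$ be its multipliers. For any feasible $u'$, conditions (a) and (b) and the inequality $\sigma'_{ij}z\le\sigma(z)$ give
$$\sum_j\|u_j'\|\ge\sum_j\frac{u_j'\cdot u_j}{\|u_j\|}=\sum_i\lambda_i\,y_i\sum_j\epsilon_j\sigma'_{ij}\,u_j'\cdot x_i\ge\sum_i\lambda_i=\sum_j\|u_j\|.$$
All $\lambda_i$ are positive. So equality forces $u_j'=\kappa_ju_j$ for scalars $\kappa_j$, with $\sum_j\kappa_j\,y_i\epsilon_j\sigma'_{ij}\,u_j\cdot x_i=1$ for all $i$. Keep one such equation for each $j$, from a sample that belongs only to $S_j$. By (6), the resulting system is strictly diagonally dominant. Its only solution is therefore $\kappa_j\equiv1$. Equality in (15) also requires $|v_j'|=\|w_j'\|$, so $\theta$ is a strict local minimum.

Thus $\theta/\|\theta\|$ is a strict local maximum of the normalized margin. Take a small closed spherical cap around it in which the strict signs of Step 5 persist. On the boundary of the cap, the normalized margin is at most some $\gamma_0>0$ that is smaller than its value at $\theta$.

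The monotone quantity in Theorem 2.1 is at most the normalized margin, and differs from it by at most $\log m/\|\theta(t)\|^2$. So it exceeds $\gamma_0$ at every initialization near a large multiple of $\theta$. From such an initialization, the direction of gradient flow never leaves the cap.

Every limit direction is then that of a KKT point whose direction lies in the cap. Such a point satisfies the optimality conditions of (13) and has $|v_j|=\|w_j\|$. By uniqueness, it is $\theta$. ∎

## D Proofs from Section 5

### D.1 Proof of Proposition 5.1

Let $B_\pm$ be the value of $B$ for each sign. Lemma A.1 gives $B_\pm^2=\sum_{i\in I_\pm}\mu_i+o(1)\ge m_\pm-o(1)$. Together with (4), this forces $B_\pm^2=m_\pm+o(1)$, and so $\sum_i(\mu_i-1)=o(1)$.

Hence $|S_j|=\|\alpha_j\|^2+o(1)=m_\pm+o(1)$, which means that $S_j=I_\pm$ for every neuron of the corresponding sign. Thus $\|a_j-\mathbf 1_{I_\pm}\|_1=o(1)$ uniformly in $j$.

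With probability $1-o(1)$ over $\xi$, all neurons therefore satisfy $a_j\cdot\xi=\sqrt{m_\pm}\,(g_\pm+o(1))$, where $g_+,g_-$ are independent standard Gaussians. By Lemma A.2, the error tends to
$$\Pr[g_+<0]+\Pr\big[0<\sqrt{1-p}\,g_+<\sqrt p\,g_-\big]=\tfrac12+\tfrac1{2\pi}\arcsin\sqrt p.\qquad∎$$

### D.2 Proof of Proposition 5.2

Let $u_\pm=X^\top G^{-1}\mathbf 1_{I_\pm}$. For $t\ge1$, the network
$$t\sigma(u_+\cdot x)+t\sigma(-u_+\cdot x)-\sigma(u_-\cdot x)$$
interpolates the data. Since $u_+\cdot x\ne0$ almost surely, its error tends to zero as $t\to\infty$. ∎

### D.3 Proof of Proposition 5.3

Partition $I_+$ into blocks $S_1,\dots,S_r$ of size at least $m/(4r)$, and let $S_0=I_-$. Take neurons with $|v_j|=\|w_j\|$ and $|v_j|w_j=\sum_{i\in S_j}x_i$, where $v_j$ is negative only for $j=0$. Set all other neurons to zero. Every constraint is tight, and (2) holds with $\sigma'_{ij}=\mathbb 1\{i\in S_j\}$ and $\lambda_i=|S_j|^{-1/2}$ on $S_j$. Moreover, $\|\theta\|^2\ge\sqrt{rm}$, while $\|\theta^*\|^2\le4\sqrt m$.

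At a standard Gaussian test point, the preactivations are independent. Except with probability $e^{-cr}$, at least $r/10$ of the positive neurons exceed one standard deviation, and together they contribute at least $\sqrt{rm}/20$. The negative neuron reaches this value with probability at most $e^{-r/800}$. ∎

## E Additional probabilistic lemmas

**Lemma E.1.** *The inputs can be coupled with $W$ so that the following hold w.h.p., for an absolute $c_0>0$.*

1. *(i) The bounds (3).*
2. *(ii) $\|W_{UU}\|\le C(m|U|)^{1/4}$ for all $U\subseteq[m]$.*
3. *(iii) $\|\sigma((W\alpha)_{I_+\setminus S})\|\ge\sqrt m\,\|\alpha\|/10$ for all $S\subseteq I_+$ with $|S|\le c_0m$ and all $\alpha$ supported on $S$.*

*Proof.* (i) Write $x_i=z_i/\|z_i\|$ with $z_i$ standard Gaussian. If $d/m^3\to\infty$, the joint law of $(z_i\cdot z_l/\sqrt d)_{i<l}$ is within total variation distance $o(1)$ of i.i.d. standard Gaussians (Jiang and Li, 2015; Bubeck et al., 2016). So there is a coupling in which w.h.p. $J=\Lambda W\Lambda$, where $\Lambda={\rm diag}(\sqrt d/\|z_i\|)$. W.h.p. we also have $\|W\|\le3\sqrt m$ and $\|\Lambda-I\|\le C\sqrt{\log m/d}$. These imply (3).

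(ii) For fixed $U$, Gaussian concentration gives $\Pr[\|W_{UU}\|>C\sqrt{|U|}+t]\le e^{-t^2/4}$. A union bound shows that w.h.p. $\|W_{UU}\|\le C\sqrt{|U|\log(em/|U|)}$ for all nonempty $U$. Now use $\log(ey)\le2\sqrt y$.

(iii) Fix $S$ and a unit vector $\alpha$ supported on it. For $c_0\le1/6$, the vector $(W\alpha)_{I_+\setminus S}$ has at least $m/3$ coordinates, which are i.i.d. standard Gaussians. Except with probability $e^{-cm}$, at least $m/25$ of them exceed $1$, and then its positive part has norm at least $\sqrt m/5$.

Take a union bound over $S$ and over a $\frac1{30}$-net of the unit sphere of $\mathbb R^S$, which has at most $61^{|S|}$ points. For small $c_0$ there are at most $e^{cm/2}$ choices in total. Since $\sigma$ is $1$-Lipschitz and $\|W\|\le3\sqrt m$, passing from the net to the sphere loses at most $\sqrt m/10$. ∎
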